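# One Observation Order for Every Budget in Attractive Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels are often bought one at a time, before the final budget is known. Wang, Fisher and Liu (2016) score a set $C$ of observed variables by a Bayesian lower bound $\mathrm{tr}(Q[\neg C]^{-1})$ and order the variables greedily. We ask whether any single order can be nearly optimal at all budgets. For every $n\times n$ Stieltjes matrix $Q$, we construct an order whose first $k$ variables score within a universal constant of the sum of the $n-k$ smallest eigenvalues of $Q^{-1}$, simultaneously for all $k$. Each prefix therefore competes with the best $k$ linear measurements. The construction is deterministic and takes polynomially many operations. The greedy order can lose a factor $n-1$, and without the sign condition there are matrices on which every order loses $\Omega(\sqrt n)$.

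## 1 INTRODUCTION

This paper is about the following ordering problem: given a posterior distribution on $\theta=[\theta_1,\dots,\theta_n]$, list the variables so that, wherever the list is cut, revealing the variables before the cut gives a nearly optimal prediction of the others.

The quality of a revealed set $C$ is its Bayes risk $R_*(C)=\mathbb E\sum_{i\notin C}\mathrm{var}(\theta_i\mid\theta_C)$. Wang et al. (2016) bound it from below by

$$F(C)=\mathrm{tr}(Q[\neg C]^{-1}),$$

where $Q$ is an information matrix of the posterior and $Q[\neg C]$ omits the rows and columns in $C$. The bound is exact for Gaussian posteriors. Their Algorithm 1 adds variables greedily, and their experiments evaluate the resulting order along a range of budgets.

Their theoretical support is that $-F$ is submodular when $Q$ is a *Stieltjes matrix*, that is, positive definite with $Q_{ij}\le0$ for $i\ne j$. This guarantees a $(1-1/e)$ share of the best *reduction* $F(\emptyset)-F(C)$. It says little about the error that remains once most of the variance has been explained. Moreover, good sets for different budgets need not be nested, so it is not clear that a good order exists at all.

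We use a spectral benchmark. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma=Q^{-1}$, and let

$$T(k)=\sum_{j>k}\lambda_j .$$

In the Gaussian case this is the error left by measuring the top $k$ principal components.

**Contribution** Our main result is that one order follows this entire curve.

**Theorem 1.** *For every $n\times n$ Stieltjes matrix $Q$ there are sets $C_0\subset C_1\subset\dots\subset C_n$ with $|C_k|=k$ such that*

$$T(k)\le F(C_k)\le K\,T(k)\qquad\text{for all }k=0,\dots,n,$$

*where $K=3\times10^5$. Given the eigenvalues, a deterministic algorithm finds these sets with $\mathrm{poly}(n)$ arithmetic operations, comparisons and square roots.*

The constant is large and not optimized, but it does not depend on the graph, the weights, $n$ or $k$. Equivalently, the inverse of a Stieltjes matrix has a Cholesky pivot order all of whose truncations are near-best low-rank approximations in trace norm.

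The main step is a way to select inside a set that has already been selected. We show that the cost of this restriction is controlled by the *largest eigenvalue* of the residual covariance, and we keep that eigenvalue small along with the trace. We also show that the discrete information matrix of Wang et al. is Stieltjes for ferromagnetic Ising models, so the theorem covers both of their criteria.

**Related Work** For a general positive definite matrix and one prescribed $k$, volume sampling gives $F(C)\le(k+1)T(k)$, and this factor is optimal (Deshpande et al., 2006). Constant factors are available with a constant multiple of $k$ observations (Guruswami & Sinop, 2012).

For Stieltjes matrices and Laplacians, guarantees on general graphs have come from submodularity (Friedland & Gaubert, 2013; Clark et al., 2014); Colbrook (2026) studies its limits. Fornace & Lindsey (2024, 2025) compare the greedy order with the tail at a smaller rank, up to an additive term proportional to $\mathrm{tr}\,\Sigma$. Mahalanabis & Štefankovič (2012) prove NP-hardness for Gaussian free fields and give an approximation scheme for a fixed budget and bounded treewidth. They also state a constant factor for the greedy error. However, the theorem of Nemhauser et al. (1978) that they invoke concerns the reduction, and Proposition 8 shows that it does not transfer to the error.

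The closest results on a single order are of two kinds. Schäfer et al. (2021) obtain approximate PCA from the maximin order for elliptic Green's functions, with constants that depend on the operator and the point configuration. Mettu & Plaxton (2003) give a constant-competitive order for the metric $k$-median problem. We borrow the plan of nesting from large budgets to small ones from later work on that problem (Chrobak et al., 2008; Lin et al., 2010). Its nesting step uses the triangle inequality, and the analogous statement is false for $F$ (Section 4). To our knowledge, no order with a universal guarantee was known for Gaussian free fields on arbitrary graphs.

**Outline** Section 2 collects matrix facts. Section 3 supplies a routine for one budget, and Section 4 turns any such routine into an order for all budgets. Section 5 gives statistical consequences, Section 6 gives counterexamples, and Section 7 concludes.

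## 2 BACKGROUND

We write $x\circ y$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or operator norm. For matrices, $\ge$ is entrywise and $\succeq$ is the semidefinite order.

### 2.1 CONDITIONING AND SCHUR COMPLEMENTS

Let $Q$ be positive definite. Let $G_C$ be $Q[\neg C]^{-1}$ padded with zeros to size $n\times n$, so that $F(C)=\mathrm{tr}\,G_C$. Block inversion gives, for $i\notin C$,

$$F(C\cup\{i\})=F(C)-(G_C^2)_{ii}/(G_C)_{ii}.\tag{1}$$

For a nonempty set $B$ with complement $U$, let $H$ be the $n\times|B|$ matrix whose rows in $B$ form the identity and whose rows in $U$ form $-Q_{UU}^{-1}Q_{UB}$. Then $Hx$ is the unique extension $y$ of $x$ with $(Qy)_U=0$, and $S=H^\top QH$ is the Schur complement of $Q$ onto $B$. For $C\subseteq B$,

$$G_C=G_B+HX_CH^\top,\tag{2}$$

where $X_C$ is $S[B\setminus C]^{-1}$ padded with zeros. In particular $\Sigma=G_B+HS^{-1}H^\top$. Taking traces over the kernel of $H^\top$ shows that $F(B)\ge T(|B|)$.

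### 2.2 STIELTJES MATRICES

Write a Stieltjes matrix as $D-A$, where $D$ is its diagonal and $A\ge0$. Its inverse is the convergent series

$$(D-A)^{-1}=\sum_{m\ge0}(D^{-1}A)^mD^{-1}\tag{3}$$

(Berman & Plemmons, 1994). So the inverse is nonnegative, and it decreases entrywise when $D$ increases. If $Q$ is Stieltjes, then so are its principal submatrices. Hence $G_B\ge0$, $H\ge0$, and $S$ is Stieltjes.

For any symmetric $Z$ and vector $u$, direct expansion gives

$$(u\circ x)^\top Z(u\circ y)=\sum_{i<j}(-u_iZ_{ij}u_j)(x_i-x_j)(y_i-y_j)+\sum_iu_i(Zu)_ix_iy_i.\tag{4}$$

Thus $Z\succeq0$ whenever its off-diagonal entries are nonpositive and $Zu\ge0$ for some strictly positive $u$.

From now on $Q$ is Stieltjes and $u=\Sigma\mathbf 1$, which is strictly positive. By (2),

$$Su_B=H^\top\mathbf 1\ge0,\qquad Hu_B=u-G_B\mathbf 1\le u.\tag{5}$$

## 3 SWAP SEARCH FOR A FIXED BUDGET

Our construction calls a routine for a single budget. We use the exchange method, which is classical in experimental design (Fedorov, 1972) and is also used for $k$-median (Arya et al., 2004) and column selection (Sood & Hastie, 2023).

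Fix $C$ with $1\le|C|=k<n$. Write $G=G_C$, and take $H$ and $S$ for $B=C$. For $s\in C$ define

$$v^s=\frac{He_s}{\sqrt{S_{ss}}},\qquad \omega_s=u_s\sqrt{S_{ss}},\qquad p^s_i=\frac{\omega_sv^s_i}{u_i},\qquad \phi^s=p^s\circ v^s,\qquad\psi^s=v^s-\phi^s.$$

By (2), $G_{C\setminus\{s\}}=G+v^s(v^s)^\top$. By (5), $p^0=\mathbf 1-\sum_{s\in C}p^s$ is nonnegative. So the weights $p_i^s$, $s\in C\cup\{0\}$, divide variable $i$ among the observations and a remainder. On $C$, the vector $p^s$ is the indicator of $s$ and $\psi^s$ vanishes. Therefore $(\phi^s)^\top Qv^s=(v^s)^\top Qv^s=1$. We drop the index $s$ when it is fixed.

**Proposition 2.** *For $s\in C$ and $i\notin C$:*

*(i). $G_{ii}\,(Gv)_i\ge v_i\,(G^2)_{ii}$.*

*(ii). $(1-p_i)(G_{ii}+v_i^2)\le G_{ii}$.*

*(iii). $(v^\top\psi)^2\le2\phi^\top G\psi$.*

*(iv). $\sum_{s\in C}\phi^s(\phi^s)^\top\preceq2\Sigma$.*

*Proof.* (i). The vector $x=v-(v_i/G_{ii})Ge_i$ is nonnegative on $C\cup\{i\}$, and $Qx$ vanishes elsewhere. The extension matrix of $C\cup\{i\}$ is nonnegative, so $x\ge0$. Hence $(Gx)_i\ge0$, which is the claim.

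(ii) and (iii). Put $U=\neg C$ and $\bar v=u/\omega-v\ge0$, so that $p\circ\bar v=\psi$. The vectors

$$b=Q_{UU}v_U=-Q_{UC}v_C,\qquad \bar b=Q_{UU}\bar v_U=\mathbf 1/\omega-Q_{UC}\bar v_C$$

are nonnegative. For a nonnegative diagonal matrix $\Delta$ and $t\ge0$, let

$$c(t)=b^\top(Q_{UU}+t\Delta)^{-1}\bar b\ge0.$$

Since $\bar v_s=0$ and $v_s(Qv)_s=v^\top Qv=1$,

$$c(0)=-v_s\sum_{j\in U}Q_{sj}\bar v_j\le-v_s(Q\bar v)_s=1-v_s/\omega\le1.$$

For $\Delta=e_ie_i^\top$, the limit of $c(t)$ as $t\to\infty$ is $c(0)-v_i\bar v_i/G_{ii}$. Hence $v_i\bar v_i\le G_{ii}$. Multiplying by $p_i$ gives $(1-p_i)v_i^2\le p_iG_{ii}$, which is (ii).

By (3), $c(t)$ is a nonnegative combination of products of the log-convex functions $(Q_{jj}+t\Delta_{jj})^{-1}$. So $c$ is log-convex or identically zero, and $c'(0)^2\le c(0)c''(0)\le c''(0)$. For $\Delta=\mathrm{diag}(p_U)$ we have $c'(0)=-v^\top\psi$ and $c''(0)=2\phi^\top G\psi$. This proves (iii).

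(iv). Let $z\in\mathbb R^C$. Since $\sum_{s\in C}(p_i^s+p_j^s)\le2$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{s\in C}\frac{z_s}{\omega_s}\big((p_i^s)^2-(p_j^s)^2\big)\Big)^2\le2\sum_{s\in C}\frac{z_s^2}{\omega_s^2}\big((p_i^s)^2-(p_j^s)^2\big)(p_i^s-p_j^s).$$

The same holds with every $p_j^s$ replaced by $0$. Let $\Phi$ have columns $\phi^s$. Summing with the nonnegative weights in (4) for $Z=Q$, we get

$$(\Phi z)^\top Q\,\Phi z\le2\sum_sz_s^2(\phi^s)^\top Qv^s=2\|z\|^2.$$

Thus $\|Q^{1/2}\Phi\|^2\le2$, which is (iv). □

Call $C$ *stable* if no exchange of one element of $C$ for one outside $C$ lowers $F$ by more than $\eta=10^{-4}F(C)/n$.

**Proposition 3.** *Every stable set of size $k$ satisfies $F(C)\le64\,T(k)$.*

*Proof.* Let $P$ project onto the top $k$ eigenvectors of $\Sigma$, and let $E=I-P$, so that $\mathrm{tr}(E\Sigma)=T(k)$. We bound $\mathrm{tr}\,P=k$ from below. Each observation will contribute $1$, plus a surplus proportional to its share

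$$F_s=\sum_ip_i^sG_{ii}$$

of $F(C)$. The surplus must then be cancelled by error terms of order $T(k)$.

*Step 1: consequences of stability.* Let $\Lambda_s=\|v^s\|^2$. By (1), exchanging $s$ for $i\notin C$ changes $F$ by $\Lambda-\|Ge_i+v_iv\|^2/(G_{ii}+v_i^2)$. Hence

$$(G^2)_{ii}+2v_i(Gv)_i\le\Lambda G_{ii}+\eta(G_{ii}+v_i^2).\tag{6}$$

Put $g_i=\max\{(G^2)_{ii}/G_{ii}-\eta,\,0\}$, with $g_i=0$ on $C$. Proposition 2(i) and (6) give $g_i(G_{ii}+v_i^2)\le\Lambda G_{ii}$. Using also Proposition 2(ii), we obtain

$$2v_i(Gv)_i\le(\Lambda-g_i)G_{ii}+\eta(G_{ii}+v_i^2),\qquad(1-p_i)v_i^2\le(1-g_i/\Lambda)G_{ii}.\tag{7}$$

Both inequalities are trivial for $i\in C$.

Set $\delta=1/(2\min_s\Lambda_s)$ and $y_s=1/(\delta\Lambda_s)\in(0,2]$. Since $g_i\le\Lambda_s$ for all $s$, we have $\delta g_i\le1/2$. Also $\max_ig_i\ge\max_iG_{ii}-\eta\ge F(C)/(2n)$, so $\delta\eta\le10^{-4}$.

*Step 2: test vectors.* For every vector $w$, expanding $\|Pe_i-w\|^2\ge0$ gives $P_{ii}\ge2w_i-\|w\|^2-2(Ew)_i$. We use

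$$w^{is}=\beta_sGe_i+\frac{v_i^s}{\Lambda_s}\phi^s\quad(s\in C),\qquad w^{i0}=\delta Ge_i,$$

where $\beta_s=\delta(1+y_s)\le3\delta$. Averaging with the weights $p_i^s$ and summing over $i$ gives

$$k\ge\sum_{s\in C\cup\{0\}}V_s-\mathrm{Err},\tag{8}$$

where $V_s=\sum_ip_i^s(2w^{is}_i-\|w^{is}\|^2)$ and $\mathrm{Err}=2\sum_{s,i}p_i^s(Ew^{is})_i$.

*Step 3: the main terms.* Since $(G^2)_{ii}\le(g_i+\eta)G_{ii}$, we have $V_0\ge\delta F_0$. Now fix $s\in C$, and put

$$\mu=v^\top\psi/\Lambda,\qquad\nu=\phi^\top\psi/\Lambda=\sum_ip_i(1-p_i)v_i^2/\Lambda\le1/4.$$

Then $\phi^\top v/\Lambda=1-\mu$ and $\|\phi\|^2/\Lambda=1-\mu-\nu$. Expanding the definition of $V_s$,

$$V_s=\sum_ip_i\big(2\beta G_{ii}-\beta^2(G^2)_{ii}\big)-\frac{2\beta}{\Lambda}\phi^\top G\phi+(1-\mu-\nu)(1+\mu).$$

By (7) and Proposition 2(iii),

$$2\phi^\top G\phi=2\phi^\top Gv-2\phi^\top G\psi\le\sum_ip_i(\Lambda-g_i)G_{ii}+\eta(F_s+\Lambda)-\Lambda^2\mu^2.$$

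Substitute this into $V_s$. As $\beta\Lambda=1+1/y$, the terms involving $\mu$ and $\nu$ add up to

$$1+\mu^2/y-\mu\nu-\nu\ \ge\ 1-\nu-y\nu^2/4\ \ge\ 1-(1+y/16)\nu.$$

By (7), $\nu\le\delta y\sum_ip_iG_{ii}(1-y\delta g_i)$. Apart from terms containing $\eta$, the coefficient of $\delta p_iG_{ii}$ in our lower bound for $V_s$ is therefore

$$2(1+y)-(1+y)^2\delta g_i-\big(1+2y+y^2/16\big)(1-y\delta g_i)\ \ge\ 1-\delta g_i(1+y-y^2)-y^2/16.$$

The terms containing $\eta$ cost at most $\eta(\beta^2F_s+\beta F_s/\Lambda+\beta)\le\delta(15\delta\eta F_s+3\eta)$. Summed over $s$, this is at most $0.002\,\delta F(C)$.

*Step 4: the error terms.* We have

$$\mathrm{Err}=2\delta\,\mathrm{tr}(EG)+2\delta\sum_{s\in C}\sum_ip_i^sy_s(EG)_{ii}+2\sum_{s\in C}\frac{(\phi^s)^\top E\phi^s}{\Lambda_s}.$$

Since $G\preceq\Sigma$, we have $\mathrm{tr}(EGE)=\mathrm{tr}(EG)\le T(k)$. Since $G\succeq0$, we have $2y_s(EG)_{ii}\le y_s^2G_{ii}/9+9(EGE)_{ii}$. By Proposition 2(iv) and $1/\Lambda_s\le2\delta$, the last term is at most $8\delta T(k)$. Hence

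$$\mathrm{Err}\le19\,\delta T(k)+\delta\sum_{s\in C}y_s^2F_s/9.$$

*Step 5: conclusion.* For $y\in[0,2]$ and $\zeta\in[0,1/2]$,

$$1-\zeta(1+y-y^2)-\Big(\frac1{16}+\frac19\Big)y^2\ge\frac{11}{36}.$$

Indeed, the left side is affine in $\zeta$, and its minimum over $y$ is $11/36$ at $\zeta=0$ and $29/94$ at $\zeta=1/2$. So (8) gives

$$k\ge k+\delta\,(11/36-0.002)\,F(C)-19\,\delta T(k),$$

and $F(C)\le64\,T(k)$ follows. □

**Remark** Deshpande & Rademacher (2010) give a deterministic algorithm that, applied to a Cholesky factor of $\Sigma$, finds $k$ indices with $F(C)\le(k+1)T(k)$ in polynomially many operations. If the current set is not stable, some exchange multiplies $F$ by less than $1-10^{-4}/n$. Since $F\ge T(k)$ throughout, we reach a stable set after $O(n\log n)$ exchanges.

## 4 EXTENSION TO ALL BUDGETS

We build the order backwards, choosing each set inside a larger one. For $k$-median, every set $B$ with $|B|\ge k$ contains a $k$-subset whose cost is at most the cost of $B$ plus twice the optimum for $k$. No such inequality holds here, whatever the constants.

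**Example** Let $\theta_i=Z+\xi_i$, with independent Gaussian terms and $\mathrm{var}(Z)=1$. Take $d$ noisy variables with $\mathrm{var}(\xi_i)=1$ and $d^2$ accurate ones with $\mathrm{var}(\xi_i)=1/d$. The precision matrix is Stieltjes. The set $B$ of noisy variables is nearly optimal, since $F(B)<2d\le2T(d)$. Yet every singleton in $B$ has $F\ge d^2/2$, while an accurate singleton has $F\le3d$.

Here about half of $F(B)$ lies in a single eigendirection of $G_B$. We show next that large residual eigenvalues are the only obstacle.

### 4.1 SELECTING INSIDE A SELECTED SET

By (2), selection inside $B$ is a problem for the Schur complement $S$, with errors weighted by the dense matrix $H^\top H$. To apply Section 3 we need diagonal weights.

**Proposition 4.** *Let $B$ be nonempty, and let $\gamma>0$ satisfy $\|G_B\|\le\gamma$. One can compute a Stieltjes matrix $\tilde Q$ indexed by $B$, with associated quantities $\tilde\lambda_j$, $\tilde T$, $\tilde F$ and $\tilde G$, such that:*

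*(i). $\tilde\lambda_j\le2(\lambda_j+\gamma)$ for $1\le j\le|B|$.*

*(ii). For all $C\subseteq B$, $F(C)\le F(B)+\tilde F(C)$ and $\|G_C\|\le\gamma+\|\tilde G_C\|$.*

*Proof.* Let $M=H^\top H$, and let $S'$ be the Schur complement of $Q+I/\gamma$ onto $B$. Then

$$x^\top S'x=x^\top Sx+\min_{e:\,e_B=0}\big\{e^\top Qe+\|Hx+e\|^2/\gamma\big\}.$$

For such $e$ we have $e^\top Qe\ge\|e\|^2/\gamma$ and $\|e\|^2+\|Hx+e\|^2\ge\|Hx\|^2/2$. Taking $e=0$ for the upper bound, we obtain

$$M/(2\gamma)\preceq S'-S\preceq M/\gamma.\tag{9}$$

By (3), $S_{ij}\le S'_{ij}\le0$ for $i\ne j$. Let $D$ be the diagonal matrix with $Du_B=(S'-S)u_B$. Both $D-(S'-S)$ and $S'-D$ have nonpositive off-diagonal entries. The first maps $u_B$ to $0$, and the second maps it to $Su_B\ge0$. By (4) both are positive semidefinite, so $S'-S\preceq D\preceq S'$. With (9), the diagonal matrix $W=2\gamma D$ satisfies

$$M\preceq W\preceq2M+2\gamma S.$$

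Since $M\succeq I$, we may define the Stieltjes matrix $\tilde Q=W^{-1/2}SW^{-1/2}$.

(i). The eigenvalues of $\tilde Q^{-1}$ are those of $S^{-1/2}WS^{-1/2}\preceq2S^{-1/2}MS^{-1/2}+2\gamma I$. The eigenvalues of $S^{-1/2}MS^{-1/2}$ are the nonzero eigenvalues of $HS^{-1}H^\top\preceq\Sigma$.

(ii). We have $\tilde G_C=W^{1/2}X_CW^{1/2}$. The nonzero eigenvalues of $HX_CH^\top$ and of $\tilde G_C$ are those of $X_C^{1/2}MX_C^{1/2}$ and of $X_C^{1/2}WX_C^{1/2}$, respectively. Now use $M\preceq W$ and (2). □

### 4.2 A SHIFTED GREEDY RULE

To make the largest eigenvalue small, we apply the greedy step (1) while subtracting a growing multiple of the identity. The argument is a version of the barrier method of Batson et al. (2012) and Marcus et al. (2022). Boutsidis et al. (2014) used that method for column selection.

**Proposition 5.** *Let $P_0$ be an $N\times N$ positive definite matrix with $\mathrm{tr}\,P_0^{-1}\le t$. Its indices can be ordered so that the matrix $P_r$ left by deleting the first $r$ of them satisfies*

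$$\mathrm{tr}\,P_r^{-1}\le t\,\frac{N-r}{N},\qquad\|P_r^{-1}\|\le\frac t{r+1}\qquad(0\le r<N).$$

*Proof.* We maintain that $Y_r=(P_r-rI/t)^{-1}$ is positive definite with trace at most $t$. This holds for $r=0$.

Suppose it holds for some $r\le N-2$. The eigenvalues $y_j$ of $Y_r$ are then strictly less than $t$. So $Z=(P_r-(r+1)I/t)^{-1}$ is positive definite, and its eigenvalues satisfy $z_j=y_j+y_jz_j/t$. Delete the index that maximizes $(Z^2)_{ii}/Z_{ii}$. This ratio is at least $\mathrm{tr}\,Z^2/\mathrm{tr}\,Z$, so by (1),

$$\mathrm{tr}\,Y_{r+1}\le\mathrm{tr}\,Y_r+\frac1t\sum_jy_jz_j-\frac{\sum_jz_j^2}{\sum_jz_j}.$$

The right side is at most $\mathrm{tr}\,Y_r$, because $\sum_jy_j\le t$ and

$$\sum_jy_j\sum_jz_j^2-\sum_jy_jz_j\sum_jz_j=\frac1t\sum_{i<j}y_iy_j(z_i-z_j)^2\ge0.$$

Finally, the eigenvalues of $P_r^{-1}$ are $y_j/(1+ry_j/t)$. This function of $y_j$ is increasing and concave. The norm bound follows from $y_j\le t$, and the trace bound from Jensen's inequality. □

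### 4.3 THE ORDER

Suppose we have a routine that, for every Stieltjes matrix and every $k$, returns $k$ indices with $F\le\rho\,T(k)$. By Section 3 we may take $\rho=64$; for $k=0$ the empty set works.

Algorithm 1 below keeps a set $B$, a bound $f$ on $\mathrm{tr}\,G_B$, and a bound $\gamma$ on $\|G_B\|$. These define a line $\ell$ that measures the price of being restricted to $B$. Each round descends to the budget $a$ below which $T$ exceeds that price. It solves the problem for a budget $a_0\le a$, and spends the $a-a_0$ spare observations on the largest eigenvalue.

**Algorithm 1** One Order for All Budgets

1. **Input:** a Stieltjes matrix $Q$. Initialize $B=C_n=[n]$, $f=0$, $\gamma=\lambda_n$.
2. **while** $b=|B|>0$ **do**
3. &emsp; $f\leftarrow\max\{f,\,T(b-1)-\gamma\}$. Let $\ell(k)=f+\gamma(b-k)$.
4. &emsp; Let $a$ be the least $k\ge0$ with $T(k)\le\ell(k)$, and let $h=\ell(a)$.
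5. &emsp; Let $a_0$ be the least $k\ge0$ with $T(k)\le3h/2$.
6. &emsp; Form $\tilde Q$ by Proposition 4. Find $A\subset B$ with $|A|=a_0$ and $\tilde F(A)\le\rho\,\tilde T(a_0)$.
7. &emsp; Order $B\setminus A$ by Proposition 5, with $P_0=\tilde Q[B\setminus A]$ and $t=6\rho h-f$.
8. &emsp; For $a\le k<b$, let $C_k$ consist of $A$ and the first $k-a_0$ elements of that order.
9. &emsp; $B\leftarrow C_a$, $\ f\leftarrow6\rho h$, $\ \gamma\leftarrow\gamma+6\rho h/(a-a_0+1)$.
10. **end while**

**Proposition 6.** *Algorithm 1 returns nested sets with $F(C_k)\le6\rho(12\rho+1)\,T(k)$ for all $k$.*

*Proof.* We show that every round starts with

$$F(B)\le f,\qquad\|G_B\|\le\gamma,\qquad f+\gamma(b-k)\le(12\rho+1)T(k)\quad(0\le k<b).\tag{10}$$

This holds initially, since $\lambda_n(n-k)\le T(k)$.

*Line 3 preserves (10).* If it raises $f$, then $T(b-1)>f+\gamma\ge T(b)+\gamma$ for the old $f$, so $\lambda_b>\gamma$. The new line then satisfies $\ell(k)=T(b-1)+\gamma(b-1-k)\le T(k)$ for $k<b$.

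After line 3 we have $T(b-1)\le\ell(b-1)$. Hence $a_0\le a<b$, and there are at most $n$ rounds. The sets are nested by construction.

*Line 7 is valid.* We have $\ell(a_0)\le3h/2$. This is clear if $a_0=a$, and otherwise $\ell(a_0)<T(a_0)$ by the choice of $a$. By Proposition 4(i),

$$\tilde T(a_0)\le2\big(T(a_0)+\gamma(b-a_0)\big)=2\big(T(a_0)+\ell(a_0)-f\big)\le6h-2f.$$

Hence $\tilde F(A)\le t$.

*The new sets are good.* For $a\le k<b$, Propositions 4(ii) and 5 give

$$F(C_k)\le f+t\,\frac{b-k}{b-a_0}\le f+t\,\frac{b-k}{b-a}\le6\rho\,\ell(k).$$

The last inequality compares two affine functions of $k$, and it holds at $k=a$ and at $k=b$. With (10), this is the claimed bound.

*Line 9 restores (10).* We have just seen that $F(C_a)\le6\rho h$. The same two propositions give $\|G_{C_a}\|\le\gamma+t/(a-a_0+1)$, which is at most the new $\gamma$.

For the third condition, fix $k<a$ and put $x=(a-k)/(a-a_0+1)$. The value of the new line at $k$ is

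$$6\rho h(1+x)+\gamma(a-k).$$

By the choice of $a$, $T(k)>\ell(k)=h+\gamma(a-k)$. So it suffices to show $h(1+x)\le2T(k)$.

If $k\ge a_0$, this follows from $x<1$ and $T(k)>h$. If $k<a_0$, compare the convex sequence $T$ with the affine function $k\mapsto h(1+x/2)$. At $a$ the affine function equals $h\ge T(a)$. At $a_0-1$ it equals $3h/2<T(a_0-1)$. Convexity gives $T(k)\ge h(1+x/2)$ for all $k<a_0$, which suffices. □

*Proof of Theorem 1.* The lower bound was shown in Section 2.1. For the upper bound, take $\rho=64$, so that $6\rho(12\rho+1)=295{,}296<K$. Each of the at most $n$ rounds uses one swap search and $O(n)$ further matrix inversions and products. □

## 5 APPLICATIONS

### 5.1 CONTINUOUS LABELS AND CROWDSOURCING

Let the posterior have a smooth density $e^{-V}$ on $\mathbb R^n$ that satisfies the regularity conditions of the Bayesian Cramér–Rao bound, and let $Q=\mathbb E\nabla^2V$. Assume that $Q$ is Stieltjes and that $\nabla^2V\succeq Q/\kappa$ everywhere.

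The inequality of Brascamp & Lieb (1976) bounds the covariance of a strictly log-concave density by the expected inverse Hessian of its potential. Applied to each conditional law, it gives $R_*(C)\le\kappa F(C)$. In the other direction, the bound $R_*\ge F$ (Wang et al., 2016, Proposition 1) holds in any orthonormal coordinates. So every estimator based on $k$ fixed linear measurements has risk at least $T(k)$. The order of Theorem 1 therefore satisfies

$$R_*(C_k)\le K\kappa\inf_{A\in\mathbb R^{k\times n}}\mathbb E\|\theta-\mathbb E(\theta\mid A\theta)\|^2\qquad\text{for all }k.$$

Gaussian posteriors have $\kappa=1$. One example is the crowdsourcing model $x_{ij}=\theta_i+b_j+\sqrt{v_j}\,\xi_{ij}$ with independent Gaussian priors, when the worker variances $v_j$ are known. In the coordinates $(\theta,-b)$, each off-diagonal entry of the posterior precision is $-1/v_j$ or $0$. That matrix is Stieltjes, and so is its Schur complement onto $\theta$. Thus one list of control questions is within the factor $K$ of the optimal Bayes risk at every budget, for any assignment of workers to questions.

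### 5.2 DISCRETE LABELS ON GRAPHS

For $\theta\in\{-1,+1\}^n$, the information matrix of Wang et al. is $Q=\mathbb E[ss^\top]$, where $s_i=\theta_i/(2p(\theta_i\mid\theta_{\neg i}))$.

**Proposition 7.** *If $p(\theta)\propto\exp(\sum_{i<j}J_{ij}\theta_i\theta_j+\sum_ih_i\theta_i)$ with all $J_{ij}\ge0$ and arbitrary $h$, then $Q$ is Stieltjes.*

*Proof.* Since $\mathbb E[s_i\mid\theta_{\neg i}]=0$ and $\mathbb E[\theta_is_i]=1$, we have $\mathbb E[\theta s^\top]=I$. So $Q$ is positive definite.

Fix $i\ne j$ and condition on the other variables. Let $\pi(x,y)$ be the conditional law of $(\theta_i,\theta_j)$, with marginals $\pi_1$ and $\pi_2$. Then $\pi(x,y)=\pi_1(x)\pi_2(y)+xy\Delta$, where $\Delta=\pi(1,1)\pi(-1,-1)-\pi(1,-1)\pi(-1,1)$ has the sign of $J_{ij}$. The conditional mean of $s_is_j$ is

$$\frac14\sum_{x,y}xy\,\frac{\pi_1(x)\pi_2(y)}{\pi(x,y)}=-\frac\Delta4\sum_{x,y}\frac1{\pi(x,y)}\le0.\qquad\square$$

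Theorem 1 thus applies to ferromagnets on any graph and at any temperature. In this discrete case the guarantee concerns the criterion $F$. We do not claim a constant factor for $R_*$.

## 6 COUNTEREXAMPLES

The greedy rule does not satisfy Theorem 1, and the sign condition cannot be dropped. Both failures persist against the weaker benchmark $\mathrm{OPT}(k)=\min_{|C|=k}F(C)$.

**Proposition 8.** *(i). For every odd $n\ge3$, there is a grounded Laplacian of a weighted tree for which the greedy order has $F(C_2)>(n-1)\,\mathrm{OPT}(2)$.*

*(ii). For every $n\ge2$, there is a positive definite $Q$ for which every order has $F(C_k)\ge\frac13\sqrt{n-1}\,\mathrm{OPT}(k)$ at $k=1$ or at $k=n-1$.*

*Proof.* (i). Let $n=2N+1$. Join a vertex $o$ to the ground by resistance $2N$. Attach to $o$, by unit resistances, two paths of $N$ vertices whose internal resistances are $\varepsilon$. As $\varepsilon\to0$, the Gaussian free field takes a value $Z$ at $o$ and values $Z+\xi_\pm$ on the two paths. These terms are independent, with $\mathrm{var}(Z)=2N$ and $\mathrm{var}(\xi_\pm)=1$.

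In this limit $F(\{o\})=2N$, while every other singleton has

$$F=N+(N+1)\frac{2N}{2N+1}>2N.$$

So for small $\varepsilon$ the greedy rule starts at $o$. Its second choice leaves one path unobserved, so $F(C_2)\ge N$. Observing one vertex on each path instead gives $F\to(2+1/(2N))^{-1}<1/2$.

(ii). Let $d=n-1$. Take independent $Z\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,(I_d+\mathbf 1\mathbf 1^\top)^{-1})$. Let $Q$ be the precision matrix of $\theta_0=d^{3/4}Z$ and $\theta_i=Z+\xi_i$ for $1\le i\le d$.

We have $\mathrm{var}(\xi_i)=d/(d+1)\in[1/2,1]$. Hence $F(\{0\})\le d$, while $F(\{i\})\ge d^{3/2}\,\mathrm{var}(Z\mid\theta_i)\ge d^{3/2}/3$. An order that does not start at $0$ therefore loses a factor $\sqrt d/3$ at $k=1$.

An order that starts at $0$ ends at some $i\ge1$, so $F(C_d)=1/Q_{ii}=1/2$. But $Q_{00}=(1+d+d^2)/d^{3/2}\ge\sqrt d$, so $\mathrm{OPT}(d)\le1/\sqrt d$. □

## 7 CONCLUSION

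For Stieltjes information matrices, not knowing the budget costs at most a constant factor: a single order of the variables stays within a universal multiple of the principal component error at every rank. The proof rests on controlling the largest residual eigenvalue together with the trace.

We have not tested the algorithm numerically, and the best constant remains open. It is at least $2$, since $Q=\begin{pmatrix}1&-x\\-x&1\end{pmatrix}$ has $\mathrm{OPT}(1)/T(1)=1+x$ for $0\le x<1$. By Proposition 6, any better routine for a fixed budget improves our constant quadratically.
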